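# Designing the Deadline Distribution for Wi-Fi Data Offloading over a Markov Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal that loses Wi-Fi can save cellular traffic by pausing until a deadline expires. Zhou, Ye and Lee analyzed this strategy with an exponential deadline and tuned its mean. We ask which distribution the deadline should have. We keep their Poisson traffic, exponential frame sizes and two-state Markov channel, and allow any i.i.d. deadlines independent of the traffic and the channel. We solve this queue exactly. At a given offloading efficiency, every delay-optimal distribution either is deterministic or tosses a coin between switching at once and waiting a fixed time. A deterministic deadline is optimal at all efficiencies if and only if Wi-Fi is no faster than the cellular network, and its delay is always within a factor 7/5 of the optimum. The exponential deadline is never optimal. Its worst-case loss factor over all stable systems lies between 2.55 and 3, and equals 2 over systems whose cellular rate does not exceed the arrival rate.

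## I. Introduction

Wi-Fi is cheap but intermittent, whereas the cellular network is costly but almost always present. Each time a moving terminal leaves a hotspot, it has to decide how long to wait for the next one. On-the-spot offloading does not wait at all, and pure offloading waits indefinitely.

Zhou, Ye and Lee [1], [2] studied a compromise that needs only one timer. The terminal pauses when Wi-Fi is lost and turns to the cellular network if the timer runs out. To obtain a Markov chain, they took the deadline to be exponential. They then derived the mean delay and the offloading efficiency, and searched for the best mean deadline.

However, the deadline differs from the other random quantities in their model, because the terminal generates it. Its whole distribution is a design choice. One might expect the shape of this distribution to be irrelevant, since the wait for Wi-Fi is memoryless. One might also expect a constant to be best, since variability usually hurts a queue. Both expectations turn out to be wrong in general.

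### A. Our approach and contributions

We show that fixing the efficiency and the root of a characteristic equation imposes just two linear constraints on the deadline distribution, and makes the delay affine in it. This lets us compare all i.i.d. deadline distributions of equal efficiency in the model of [1].

1. We obtain the delay and the efficiency for every distribution that keeps the queue stable (Theorem 1).
2. Every optimal distribution is concentrated on $\{0,t\}$ for some $t$ (Theorem 2).
3. If Wi-Fi is no faster than the cellular network, the fixed deadline is the unique optimum. If Wi-Fi is faster, every sufficiently short positive fixed deadline is suboptimal, and even loses to the exponential deadline (Theorem 3).
4. The fixed deadline loses less than a factor $7/5$ in delay. The exponential deadline loses less than a factor $3$, and can lose more than $2.55$ (Theorem 4).

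Section II describes the procedure, and Section III solves the queue. Section IV characterizes the optimal deadline. Section V explains how to compute it and evaluates the two simple alternatives. Section VI reviews related works, and Section VII concludes.

## II. Offloading procedure with a general deadline

### A. Offloading procedure

The channel alternates between Wi-Fi periods and outages. Their lengths are independent and exponential, with rates $r_F$ and $r_C$. Wi-Fi is thus available for a fraction $R=r_C/(r_C+r_F)$ of the time. **We take the mean outage length as the time unit**, so that $r_C=1$ and $Rr_F=1-R$.

At the start of each outage, the terminal draws a deadline $T\in[0,\infty]$, independently of everything else. We describe its law by $S(v)=\Pr\{T>v\}$. There are three service states:

- in the deferred state 0, from the start of the outage until the deadline, nothing is sent;
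- in the cellular state 1, after the deadline, the service rate is $\mu_1>0$;
- in the Wi-Fi state 2, entered as soon as the outage ends, the service rate is $\mu_2>0$.

The *$(\beta,t)$-law* takes $T=t$ with probability $\beta$ and $T=0$ otherwise. For $\beta=1$, it is the *fixed deadline* $t$.

### B. Objective

Let $D$ be the mean delay of a frame, and let the efficiency $\eta$ be the fraction of traffic sent over Wi-Fi. A law is *optimal* if it minimizes $D$ among the stable laws of the same efficiency. This criterion covers the utility of [1],
$$U=1-aD/\hat D-(1-a)(1-\eta),\tag{1}$$
where $\hat D$ is the delay of pure offloading. Indeed, if $\hat D<\infty$ and $a>0$, every maximizer of $U$ is optimal.

### C. Queueing model

Frames arrive in a Poisson stream of rate $\lambda$, have independent exponential sizes of mean one, and wait in an infinite FIFO buffer.

Let $V$ be the length of the pause in an outage. Then $\Pr\{V>v\}=e^{-v}S(v)$. Put
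$$p=E[V],\qquad q=E[V^2]/2,\qquad k=(1-R)\mu_1,\qquad \bar\mu=R\mu_2+k.$$
State 0 has probability $(1-R)p$, so the mean service rate exceeds $\lambda$ by
$$\Delta=\bar\mu-\lambda-kp.\tag{2}$$
We assume $\lambda<\bar\mu$ and call a law *stable* if $\Delta>0$. The number $N$ of frames in the system is then the reflection of a process with stationary ergodic increments and negative drift. It has a unique stationary regime [8], in which we work.

Let $p_{i,l}$ be the probability of $i$ frames and service state $l$. Since $\lambda\eta=\mu_2(R-p_{0,2})$, the efficiency determines both
$$c=\mu_2p_{0,2}=R\mu_2-\lambda\eta\qquad\text{and}\qquad\gamma=\eta-R.\tag{3}$$

## III. Solution of the queue

### A. Moments of the pause

For $x>0$, let $\kappa_0(v)=e^{-xv}$ and $\kappa_{i+1}(v)=\int_0^v\kappa_i(w)\,dw$. Define
$$m_i=m_i(x)=\int_0^\infty e^{-v}S(v)\kappa_i(v)\,dv=E[\kappa_{i+1}(V)].\tag{4}$$
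From $\kappa_0+x\kappa_1=1$ and $\kappa_1+x\kappa_2=v$, we have
$$p=m_0+xm_1,\qquad q=m_1+xm_2.\tag{5}$$

The function $\kappa_1$ increases in $v$ and decreases in $x$. The ratio $\kappa_2/(v\kappa_1)$ is the mean of the density on $y\in[0,1]$ proportional to $e^{xvy}$. Hence
$$\kappa_2/\kappa_1\ge v/2,\quad\text{and }\kappa_2/\kappa_1\text{ strictly increases in }v\text{ and in }x.\tag{6}$$

Inserting $\kappa_1=v-x\kappa_2$ in (6) gives $\kappa_2\ge v^2/(2+xv)$. Also, $3\kappa_3-v\kappa_2$ and $2\kappa_1\kappa_3-\kappa_2^2$ are nonnegative, because they vanish at $0$ and have derivatives $2\kappa_2-v\kappa_1$ and $2\kappa_0\kappa_3$. Apply Jensen's inequality, Chebyshev's association inequality and the Cauchy–Schwarz inequality, respectively, to obtain
$$m_1\ge\frac{p^2}{2+xp},\qquad m_2\ge\frac{pm_1}{3},\qquad m_1^2\le2m_0m_2.\tag{7}$$

Furthermore, $(1+x)m_0=E[1-e^{-(1+x)T}]\ge E[1-e^{-T}]=p$. By (5),
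$$m_1\le\frac{p}{1+x},\tag{8}$$
with equality only if $T\in\{0,\infty\}$ almost surely.

For an exponential deadline, $V$ is exponential too, and
$$m_i=\frac{p^{i+1}}{1+xp},\qquad q=p^2.\tag{9}$$

### B. Characteristic root

For $z\in(0,1]$, write $x=\lambda(1-z)$ and
$$u=\lambda-x,\qquad n=\frac{\mu_1}{u}-1,\qquad h=xn.$$
Let $G_l=\sum_i p_{i,l}z^i$, $G=G_0+G_1+G_2$ and $\Phi=G_2/R$.

Wi-Fi periods end at a rate that does not depend on the queue. Outages therefore start at rate $1-R$, with a queue whose generating function is $\Phi$. Only arrivals occur during a pause, so integrating over its age gives
$$G_0=(1-R)m_0\Phi.$$
The balance equations of state 2 give
$$G_0+G_1=\Big[1-R-\frac{Rx}{u}(\mu_2-u)\Big]\Phi+\frac{cx}{u}.\tag{10}$$
Balancing the crossings between adjacent queue lengths gives
$$uG=\mu_1G_1+\mu_2G_2-(\mu_1p_{0,1}+c).$$
At $z=1$, this shows that $\mu_1p_{0,1}+c=\Delta$, and so $c\le\Delta$. Eliminating $G_0$ and $G_1$, we obtain
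$$P(x)\Phi=\Delta-ch,\qquad P(x)=\bar\mu-u-km_0-R(\mu_2-u)h.\tag{11}$$

We have $P(0)=\Delta>0$, and $P(x)\to-\infty$ as $x\to\lambda$. Since $\Phi>0$, the zeros of $P$ are the solutions of $ch=\Delta$. In particular, $c>0$. The function $h$ is strictly convex with $h(0)=0$, so there is exactly one zero, and $P$ changes sign there. We call it the *root* of the law. At the root, $h=\Delta/c\ge1$ and hence $n>0$.

### C. Mean delay and offloading efficiency

By (2), (3) and (5), for all $x$,
$$P(x)-(\Delta-ch)=x\big[1+km_1-n(\lambda\gamma+Rx)\big].\tag{12}$$
Thus the root satisfies
$$kp=\bar\mu-\lambda-ch,\tag{13a}$$
$$1+km_1=n(\lambda\gamma+Rx).\tag{13b}$$

Conversely, suppose that a law satisfies (13) for some number $\eta<R\mu_2/\lambda$ and some $x\in(0,\lambda)$ with $n>0$. Then $\Delta=ch>0$, and $P(x)=0$ by (12). So the law is stable with root $x$, and its efficiency is $(R\mu_2-\Delta/h)/\lambda=\eta$.

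Letting $x\to0$ in (11) and (12), we find
$$\frac{E[N\mid\text{state }2]}{\lambda}=\lim_{x\to0}\frac{1-\Phi}{x}=\frac{1+kq-(\mu_1-\lambda)\gamma}{\Delta}.$$
Little's law gives $D=\lim_{x\to0}(1-G)/x$. By (10), therefore,
$$D=\gamma+\frac{1+kq-(\mu_1-\lambda)\gamma}{\Delta},\tag{14}$$
where the second term is nonnegative.

From now on, $u,n,h,m_i$ are evaluated at the root. Since $\lambda n-(\mu_1-\lambda)=x(1+n)$, equation (13b) yields
$$1+km_1-(\mu_1-\lambda)\gamma=\eta h+\gamma x.\tag{15}$$
We substitute this, $q=m_1+xm_2$ and $\Delta=cxn$ into (14), and arrive at the following result.

**Theorem 1.** *For every stable law, $P$ has a unique zero $x\in(0,\lambda)$. The efficiency is $\eta=(R\mu_2-\Delta/h)/\lambda$, and*
$$D=\gamma+\frac1c\Big(\eta+\frac{\gamma+km_2}{n}\Big).\tag{16}$$

For pure offloading, $p=q=\eta=1$, and (14) recovers the value $\hat D=(1+R(1-R)\mu_2)/(R\mu_2-\lambda)$ of [1].

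Two consequences will be used repeatedly. First, $h\ge1$ gives
$$j:=\frac{\mu_1}{\mu_1-u}=1+\frac1n\le1+x.\tag{17}$$
Second, if two laws have equal efficiency and roots $x<x'$, then (13) gives
$$n<n',\quad h<h',\quad p>p',\quad m_1<m_1',\quad \frac{m_1}{n}<\frac{m_1'}{n'}.\tag{18}$$
Equal roots give equalities throughout.

## IV. Properties of the optimal deadline

### A. Attainable efficiencies

Give the laws on $[0,\infty]$ the weak topology, which is compact. The moments (4) are jointly continuous in the law and $x$, and $P$ changes sign at its only zero. Hence the root, $\eta$ and $D$ are continuous on the stable laws.

The efficiency is also strictly increasing in $S$. To see this, let $S\le S'$ be different stable laws and suppose that $\eta'\le\eta$. Then $p'>p$ and $c'\ge c$, so (13a) forces $h'<h$ and $x'<x$. Now (4) gives $m_1'>m_1$, whereas (13b) gives $m_1'<m_1$.

Let $\eta_0$ be the efficiency of on-the-spot offloading, and put
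$$I=\big(\eta_0,\ \min\{1,R\mu_2/\lambda\}\big).$$
Every stable law other than $T\equiv0$ and $T\equiv\infty$ has its efficiency in $I$. As a fixed deadline grows, either it approaches stable pure offloading, or $\Delta$ and hence $c$ tend to zero. So each $\eta\in I$ is attained by exactly one fixed deadline. The same holds for exponential deadlines.

The laws of efficiency $\eta$ form a closed subset of the compact set $\{\Delta\ge c\}$. An optimal law therefore exists. We denote the optimal, fixed and exponential delays at efficiency $\eta$ by $D^*$, $D_{\rm fix}$ and $D_{\exp}$.

### B. Reduction to two points

Consider a law with efficiency in $I$ and root $x$. If $T\in\{0,\infty\}$, it is already a $(\beta,\infty)$-law. Otherwise, $0<m_1/p<1/(1+x)$ by (8). As $t$ grows, the left side of
$$\frac{\int_0^te^{-v}\kappa_1(v)\,dv}{1-e^{-t}}=\frac{m_1}{p}\tag{19}$$
increases from $0$ to $1/(1+x)$, so (19) has a unique finite solution.

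Put $\beta=p/(1-e^{-t})$ and $d=S-\beta\mathbf 1_{[0,t)}$. Then
$$\int_0^\infty e^{-v}d(v)\,dv=\int_0^\infty e^{-v}d(v)\kappa_1(v)\,dv=0.\tag{20}$$
We must have $\beta\le1$. Otherwise $d(v)(\kappa_1(v)-\kappa_1(t))$ would be nonnegative everywhere and positive on $[0,t)$, contradicting (20). Thus the $(\beta,t)$-law exists. It satisfies the same equations (13), so it has the same root and efficiency.

Since $S$ is nonincreasing, there is $t'\in[0,t]$ with $d\le0$ on $(t',t)$ and $d\ge0$ outside $[t',t]$. Moreover, $\kappa_2$ is a strictly convex function of $\kappa_1$, because its slope is $(e^{xv}-1)/x$. Let $\ell$ be the affine function of $\kappa_1$ that agrees with $\kappa_2$ at $t'$ and $t$, taking the tangent if $t'=t$. Then $d\,(\kappa_2-\ell)\ge0$, and (20) gives
$$\int_0^\infty e^{-v}d\,\kappa_2\,dv=\int_0^\infty e^{-v}d\,(\kappa_2-\ell)\,dv>0$$
unless $d=0$ almost everywhere. The replacement therefore lowers $m_2$ and changes nothing else in (16).

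**Lemma 1.** *Every optimal law with efficiency in $I$ is a $(\beta,t)$-law with $0<\beta\le1$ and $0<t\le\infty$.*

### C. Comparison of laws with different roots

Take a stable $(\beta,t)$-law with $\beta>0$ and $0<t<\infty$, and mark its quantities with a tilde. Consider any different law of the same efficiency with $S\le\beta$.

We first show that $x>\tilde x$. The two differences in
$$\int_0^\infty e^{-v}\big(S(v)-\tilde S(v)\big)\big(\tilde\kappa_1(v)-\tilde\kappa_1(t)\big)\,dv$$
have the same sign, so the integral is positive. If $x\le\tilde x$, then $p\ge\tilde p$ and $\kappa_1\ge\tilde\kappa_1$. It follows that $m_1>\tilde m_1$, which contradicts (18).

Next, put $A=\tilde\kappa_2(t)/\tilde\kappa_1(t)\ge t/2$. By (6) and $x>\tilde x$,
$$A\kappa_1-\kappa_2=\kappa_1(A-\kappa_2/\kappa_1)\le(A\tilde\kappa_1-\tilde\kappa_2)^+,$$
and the right side is positive exactly on $(0,t)$. Since $S\le\beta$, integration gives
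$$Am_1-m_2\le Z,\qquad Z:=A\tilde m_1-\tilde m_2\ge0.$$
For any real $g\le t/2$, equation (13b) now yields
$$\frac{g+km_2}{n}\ge\frac{g-A-kZ}{n}+A(\lambda\gamma+Rx).$$
The right side strictly increases with $x$, because $g-A-kZ\le0$. At $\tilde x$, it equals $(g+k\tilde m_2)/\tilde n$. We have proved the following lemma.

**Lemma 2.** *In this setting, $x>\tilde x$ and*
$$\frac{g+km_2}{n}>\frac{g+k\tilde m_2}{\tilde n}\qquad\text{for all }g\le t/2.$$
*In particular, $D>\tilde D$ if $t\ge2\gamma$.*

Suppose now that an optimal $(\beta,t)$-law has $\beta<1$ and $t>2\gamma$, where $t$ may be infinite. Choose $\beta'\in(\beta,1]$ such that $(\beta',t)$ is stable. Then choose a positive $t_1\in(2\gamma,t)$ so close to $t$ that $(\beta',t_1)$ has efficiency above $\eta$. The law $(\beta,t_1)$ has efficiency below $\eta$, so some $(\beta_1,t_1)$ with $\beta_1>\beta$ has efficiency exactly $\eta$. By Lemma 2, its delay is smaller than the optimum, a contradiction.

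**Theorem 2.** *For every $\eta\in I$, an optimal law exists. Every optimal law is a $(\beta,t)$-law with $0<t<\infty$. If $\beta<1$, then $t\le2(\eta-R)$.*

In particular, no exponential deadline of finite positive mean is optimal, or maximizes (1) with $a>0$.

### D. When randomization helps

By Lemma 2, departing from the fixed deadline raises both $n$ and $m_2/n$. In (16), the only possible gain is a decrease of $\gamma/n$. We show that the order of $\mu_1$ and $\mu_2$ decides whether this gain can ever prevail.

Consider a stable fixed deadline $t\ge0$, and put $s=1+x$ and $\varphi=e^{-st}$. Then $m_0=(1-\varphi)/s$, and $P(x)=0$ reads
$$R(\mu_2-u)(h-1)=(1-R)(\mu_1-u)(1-jm_0).\tag{21}$$
By (17), $1-jm_0\ge\varphi>0$. Since $h\ge1$, it follows that $\mu_2>u$.

*1) The case $\mu_2\le\mu_1$.* Let $t>0$. Equation (21) gives $R(h-1)\ge(1-R)(1-jm_0)$. Consequently,
$$1-Rh\le(1-R)jm_0,\qquad \frac{h}{1-R}\ge\frac1{1-R}+\frac{\varphi}{R}\ge(1+\sqrt\varphi)^2.$$
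Stability gives $kp<\mu_1-\lambda$. Put $\alpha=jx/\lambda$. Direct calculation shows that $1-\alpha=(\mu_1-\lambda)/(\lambda n)$, so $0<\alpha<1$. Using (13b) and $m_1\le q\le pt/2$, we obtain
$$
\begin{aligned}
\gamma=\frac{km_1+1-Rh}{\lambda n}
&\le(1-\alpha)\frac t2+\alpha\frac{(1-R)m_0}{h}\\
&\le(1-\alpha)\frac t2+\alpha\frac{\tanh(st/4)}{s}<\frac t2.
\end{aligned}
$$
By Lemma 2, the fixed deadline is the unique optimum.

*2) The case $\mu_2>\mu_1$.* At $t=0$, the equation $P(x)=0$ gives $Rh=(\bar\mu-u)/(\mu_2-u)<1$, and (13b) gives $\lambda n\gamma=1-Rh$. Hence
$$\mu_2>\mu_1\ \Longrightarrow\ \eta_0>R.\tag{22}$$

Now let $t\downarrow0$. We mark the fixed deadline with a tilde, and the exponential deadline of the same efficiency with $E$. By Lemma 2 and (18), $x_E>\tilde x$ and $p_E<\tilde p\le t$. Both roots thus converge to the on-the-spot root. Near it, the $x$-derivative of the right side of (13b) lies between two positive constants.

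We have $\tilde m_1=t^2/2+O(t^3)$ and $m_1^E\le t^2$, so (13b) gives $x_E-\tilde x=O(t^2)$. Then (13a) gives $p_E=t+O(t^2)$. By (9),
$$m_1^E=t^2+O(t^3),\qquad m_2^E=O(t^3).$$
Returning to (13b), we see that $x_E-\tilde x$, and hence $1/\tilde n-1/n_E$, is at least a positive constant times $t^2$. Since $\gamma\to\eta_0-R>0$,
$$c(D_{\rm fix}-D_{\exp})\ge\gamma\Big(\frac1{\tilde n}-\frac1{n_E}\Big)-\frac{km_2^E}{n_E}>0$$
for all small $t$.

**Theorem 3.**

1. *A stable fixed deadline $t>0$ is the unique optimum at its efficiency whenever $t\ge2(\eta-R)$, and in particular whenever $t\ge2(1-R)$.*
2. *If $\mu_2\le\mu_1$, the fixed deadline is the unique optimum at every $\eta\in I$.*
3. *If $\mu_2>\mu_1$, there is $\eta_1>\eta_0$ such that $D^*<D_{\exp}<D_{\rm fix}$ on $(\eta_0,\eta_1)$. There, every optimal law has $0<\beta<1$.*

## V. Applications

### A. The method to obtain the optimal distribution

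Given a target $\eta\in I$, the optimization over all laws reduces to at most a one-dimensional search.

**Step 1.** Find the fixed deadline of efficiency $\eta$ by bisection, using Theorem 1. If it is at least $2(\eta-R)$, return it.

**Step 2.** Otherwise, for each $x\in(0,\lambda)$ with $n>0$, compute $p$ and $m_1$ from (13). If $0<m_1<p/(1+x)$, solve (19) for $t$ and set $\beta=p/(1-e^{-t})$.

**Step 3.** Among the pairs with $\beta\le1$, return one that minimizes (16).

The terminal only has to store $\beta$ and $t$. It need not observe its buffer.

### B. Performance of the fixed and exponential deadlines

As an illustration, take the vehicular parameters of [1]: $\lambda=800$, $\mu_1=1088$ and $\mu_2=3050$ frames/s, $1/r_C=28.42$ s, and $1/r_F=12.57$ s. For $a=0.5$, that paper selects an exponential deadline of mean 55.5 s. Theorem 1 gives the following rounded values.

| Deadline | Efficiency | Mean delay |
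|---|---|---|
| Exponential, mean 55.5 s | 0.70 | 26.9 s |
| Fixed, 32.3 s | 0.70 | 20.5 s |

In our time unit, $t\approx1.14$ exceeds $2(\eta-R)\approx0.79$. The second row is therefore optimal, and it cuts the delay by about 24% at the same cost.

The next theorem, proved in the Appendix, covers all parameter values.

**Theorem 4.** *Let $\lambda<\bar\mu$ and $\eta\in I$.*

1. $D_{\rm fix}<\frac75D^*$.
2. *$D_{\exp}<3D^*$. The supremum of $D_{\exp}/D^*$ over all systems and efficiencies is at least $C_*=2.556\ldots$, the solution of $(C_*-2)e^{C_*/2}=2$.*
3. *Over the systems with $\mu_1\le\lambda$, this supremum equals $2$.*

The systems used for the lower bounds have $R\mu_2<\lambda$, so Wi-Fi alone cannot carry their traffic. We do not claim that $7/5$ or $3$ is sharp.

## VI. Related works

The closest works are [1] and [2], which introduced the model and solved it for exponential deadlines. The relation (3) between the efficiency and $p_{0,2}$ appears in [2]. The use of a root of the generating-function equation follows the appendix of [1] and goes back to Yechiali and Naor [7].

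Lee et al. [3] and Mehmeti and Spyropoulos [4] attach a deadline to each file, which leaves the Wi-Fi queue when its deadline expires. In our setting, one timer controls the server, so its effect depends on the backlog left by earlier outages.

Bhuyan et al. [5] optimize the waiting-time distribution of a job in a single-slot queue for cloud spot instances. They obtain two-point optima when the gaps between spot instances are bounded. With exponential gaps, all distributions that meet their delay constraint with equality are equally good. Here the outages are exponential, yet the shape of the deadline law matters. Bekker, Boxma and Kella [6] analyze deterministic and exponential timers that are started by a workload threshold.

Hajek [11] proved a classical form of the principle that regularity minimizes queueing delay. Theorem 3 determines when the analogous principle holds at every efficiency for the offloading timer. The sign-change argument behind Lemma 1 is standard in the theory of Tchebycheff systems [9], which Whitt [10] applied to extremal GI/M/1 queues. What makes it applicable here is the reduction (13) and (16).

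## VII. Conclusion

We have treated the distribution of the offloading deadline as a design variable in the Markov model of [1]. The optimum is a fixed deadline, possibly skipped with some probability. Skipping helps at some efficiency exactly when Wi-Fi is faster than the cellular network. The exponential deadline is never optimal and can more than double the delay. The exact worst-case factors in the first two parts of Theorem 4 remain open.

## Appendix: Proof of Theorem 4

In Parts A and B, all laws have efficiency $\eta$. Unmarked quantities belong to an optimal law, a tilde marks the fixed deadline, and $E$ marks the exponential deadline. We rewrite (16) as
$$cD=c\gamma+R+\gamma j+km_2/n.\tag{23}$$

### A. The fixed deadline

We may assume that the optimal law is not the fixed deadline. Lemma 2 then gives $\gamma>0$, $x>\tilde x$ and $m_2/n>\tilde m_2/\tilde n$. By (23), it suffices to prove
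$$\varepsilon:=\tilde j/j-1<2/5.\tag{24}$$

By (17),
$$x-\tilde x=\frac{\mu_1}{j}-\frac{\mu_1}{\tilde j}=\frac{\varepsilon\mu_1}{\tilde j}\ge\frac{\varepsilon k}{1+\tilde x}.$$
Put $b=(1+\tilde x)/(k\tilde p)$ and $w=1/((1+\tilde x)\tilde p)$. From (8), $p<\tilde p$ and (7),
$$\frac1{km_1}\ge b+\varepsilon w,\qquad \frac1{k\tilde m_1}\le b(1+2w).$$
Also, (13b) gives $1+\varepsilon\le n/\tilde n\le(1+km_1)/(1+k\tilde m_1)$. Combining these bounds, we get
$$\varepsilon\,(b/w+\varepsilon)(1+b+2bw)\le2b-\varepsilon.$$
By Cauchy–Schwarz, $(b/w+\varepsilon)(2bw+1)\ge(\sqrt2\,b+\sqrt\varepsilon)^2$. Hence
$$\varepsilon(\sqrt2\,b+\sqrt\varepsilon)^2+\varepsilon\le2b.$$
If $\varepsilon\ge2/5$, this implies $0.8b^2-1.3b+0.56\le0$. That quadratic has negative discriminant, so (24) holds.

### B. Upper bounds for the exponential deadline

*Case 1: $x\ge x_E$.* Since $x_E>\tilde x$, the optimal law is not the fixed deadline. Thus $\gamma>0$, and (24) gives $j_E<\tilde j<2j$. By (5) and (18), $m_0\le m_0^E$. Then (7), (18) and (9) give
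$$\frac{m_2}{n}\ge\frac{m_1}{n}\cdot\frac{m_1}{2m_0}\ge\frac{(m_1^E)^2}{2n_Em_0^E}=\frac{m_2^E}{2n_E}.$$
So $D_{\exp}\le2D^*$ by (23).

*Case 2: $x<x_E$.* Here $p>p_E$ and $\rho:=h_E/h=\Delta_E/\Delta>1$. Define $\theta$ by $k\theta=(\mu_1-\lambda)\gamma-1$. By (14),
$$D^*=\gamma+\frac{k(q-\theta)}{\Delta},\qquad D_{\exp}=\gamma+\frac{k(p_E^2-\theta)}{\rho\Delta}.\tag{25}$$
Since $\theta\le p_E^2\le2q$,
$$D_{\exp}\le2D^*-\frac{1+\gamma(\Delta-\mu_1+\lambda)}{\Delta}.$$
If $\mu_1\le\lambda$, stability forces $\mu_2>\mu_1$, so $\gamma>0$ by (22). If $\gamma<0$, then (22) forces $\mu_2\le\mu_1$, so $\Delta\le\mu_1-\lambda$. In either situation, $D_{\exp}<2D^*$. This completes the upper bound in part 3.

For part 2, it remains to treat $\gamma\ge0$. By (15), $k(m_1-\theta)=\eta h+\gamma x>0$, and likewise for the exponential law. Since $x_E\le\rho x$, we obtain $m_1^E-\theta\le\rho(m_1-\theta)$. Put $Y=\rho xp_E$ and $M=p_E^2/(1+Y)\le m_1^E$. Then
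$$M-\theta\le\rho(m_1-\theta).\tag{26}$$

We claim that $Y(M-m_1)\le\rho(m_1-\theta)$. This is clear if $M\le m_1$. Otherwise, (7) gives $M>p_E^2/(2+xp_E)$, that is, $(\rho-1)xp_E<1$. By (26),
$$Y(M-m_1)\le\rho xp_E(\rho-1)(m_1-\theta)\le\rho(m_1-\theta).$$

Finally, $p_Em_1\le3m_2$ by (7). Therefore
$$
\begin{aligned}
p_E^2-\theta&=(M-\theta)+Y(M-m_1)+Ym_1\\
&\le2\rho(m_1-\theta)+3\rho xm_2<3\rho(q-\theta),
\end{aligned}
$$
and (25) gives $D_{\exp}<3D^*$.

### C. Lower bounds for the exponential deadline

Since $D^*\le D_{\rm fix}$, it suffices to evaluate $D_{\exp}/D_{\rm fix}$. Fix $R,\sigma\in(0,1)$ and $\nu\in\{0,\sigma/2\}$. Set
$$\mu_1=(1+\nu)\lambda,\qquad\gamma=(1-R)\big((1+\nu)\sigma-\nu\big),\qquad R\mu_2=\lambda(R+\gamma)+1,$$
and let $\lambda\to\infty$. Then $c=1$ and $0<\gamma<1-R$.

At the on-the-spot root, $n\ge x/\lambda$ and $xn\ge1$. Hence (13b) gives $\eta_0-R<1/(\lambda n)\le\lambda^{-1/2}$, and $\eta=R+\gamma$ lies in $I$ for large $\lambda$. For both the fixed and the exponential law, (13a) reads
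$$p=\sigma-(h-1)/k.$$

*The choice $\nu=0$.* Here $\lambda\gamma=k\sigma$. Multiplying (13b) by $x$ gives $hk\sigma\le x+k\sigma$, so $h$ is bounded. Then $x^2\le\lambda h$ gives $x=O(\sqrt\lambda)$, and the same inequality gives $h\to1$. Thus $p\to\sigma$, and $D\sim kq$ by (14). With $t=-\ln(1-\sigma)$,
$$\frac{D_{\exp}}{D_{\rm fix}}\to\frac{\sigma^2}{\int_0^tve^{-v}\,dv}.$$
This tends to $2$ as $\sigma\to0$, which proves part 3.

*The choice $\nu=\sigma/2$.* Put $\theta_*=\nu(\sigma-\nu/(1+\nu))>0$. Since $n\ge\nu$, equation (13b) gives $m_1\ge\theta_*-1/k$, so $x$ is bounded by (8). For both laws it follows that
$$n\to\nu,\qquad p\to\sigma,\qquad m_1\to\theta_*,\qquad D/k-m_2/\nu\to0.$$
For the exponential law, $m_2\to\sigma\theta_*$. The fixed deadline tends to $t=-\ln(1-\sigma)$, and its root tends to the unique $x_*\ge1/\nu$ at which this limiting law has $m_1(x_*)=\theta_*$. By (5),
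$$\frac{D_{\exp}}{D_{\rm fix}}\to\frac{\sigma x_*\theta_*}{q_t-\theta_*},\qquad q_t=\int_0^tve^{-v}\,dv.\tag{27}$$

Now let $\sigma\to0$. Then $t\sim\sigma$, $q_t\sim\sigma^2/2$ and $\theta_*\sim\sigma^2/4$. At $x_*$ we have $e^{-t}\kappa_2(t)\le\theta_*\le\kappa_2(t)$, so $y=x_*t$ satisfies
$$\frac{y-1+e^{-y}}{y^2}=\int_0^1(1-w)e^{-yw}\,dw\to\frac14.$$
This function of $y$ is strictly decreasing and equals $1/4$ at $C_*$. Hence $y\to C_*$, and the limit in (27) tends to $C_*$. ∎
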